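# Directional convergence in deep learning at every width

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the total angle through which gradient flow turns the weights of a deep ReLU network is bounded by a constant independent of the width, the initialization, and the values of the data. As a consequence, infinitely wide deep networks either converge or converge in direction, including in the feature learning regime. The result allows biases, skip connections, convolutions, max-pooling and softmax attention. It needs neither homogeneity in the parameters nor a small initial risk. It fails for the squared ReLU with trained output weights, where the angle at width $m$ can reach $\sqrt m-1$.

For general activations, with batch normalization allowed, we prove that the training path is longer than its natural scale by a factor of at most $O(\log m)$. We also prove that the final risk belongs to one finite set shared by all widths.

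The proofs replace each iterate by a network of bounded width with the same risk and gradient norm. They then establish a form of Thom's gradient conjecture that requires only such snapshots.

## 1 Introduction

Deep learning theory relies on two limits. Sending the width to infinity gives the mean-field and maximal update ($\mu$P) descriptions of feature learning (Nguyen and Pham, 2023; Yang and Hu, 2021; Bordelon and Pehlevan, 2022). Sending time to infinity gives the theory of implicit bias (Lyu and Li, 2020). A basic theorem in the second limit is due to Ji and Telgarsky (2020): once a homogeneous network has small enough classification risk, its weights converge in direction.

That theorem rests on o-minimal geometry, which is finite dimensional, and it gives no control as the width grows. Its authors asked whether infinitely wide networks have any comparable structure. The difficulty is real, since in a Hilbert space even a bounded convex gradient flow can fail to converge in norm (Baillon, 1978). Accordingly, long-time results at infinite width usually *assume* convergence (Chizat and Bach, 2020; Nguyen and Pham, 2023; Petit et al., 2026).

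This paper shows that deep networks of all widths are governed by a single finite-dimensional definable set. We obtain two results.

1. **Directional convergence at every width:** ReLU networks turn through a bounded angle, uniformly over finite and infinite widths.
2. **Short paths and finitely many outcomes:** for general activations, width has at most a logarithmic effect on path length, and all widths share finitely many possible final risks.

### 1.1 First result: directional convergence at every width

We describe an architecture and its loss by a short program which does not mention the widths. Suppose that the only nonlinearity applied to individual neurons is the ReLU. Nonlinear functions of inner products, such as attention, RMS normalization and the loss itself, may be arbitrary smooth definable functions. We prove the following (cf. Theorem 3.1).

> *The length of the curve $W_t/\|W_t\|$ is bounded by a constant depending only on the program.*

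Angles may also be measured from the initialization, once the flow has travelled a distance comparable to the *spectral* norms of the initial matrices. This covers standard random initialization, whose Frobenius norm diverges with the width.

The homogeneity and definability assumptions of Ji and Telgarsky do not suffice for such a bound (cf. Proposition 3.3). What matters is that each neuron's activation is homogeneous of degree one.

### 1.2 Second result: short paths and finitely many outcomes

Next we allow any smooth definable activation, such as tanh, GELU or SwiGLU, along with batch normalization (cf. Theorem 4.1).

> *A flow of width $m$ that stays within distance $R$ of its initialization has length $O((\|W_0\|_\sigma+R)\log m)$. On a given dataset, finitely many final risks occur over all widths and initializations.*

For ReLU networks the logarithm disappears. It follows that a bounded infinite-width limit which fits the data describes wide finite networks uniformly over all time (cf. Proposition 4.2).

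### 1.3 Further related work

**Directional convergence.** Kurdyka et al. (2000) proved Thom's gradient conjecture for analytic functions. Cai et al. (2025) extended the theorem of Ji and Telgarsky to nearly homogeneous networks under a strong separability condition. Do et al. (2026a,b) proved finite spherical length, and then non-oscillation, for $C^1$ potentials on $\mathbb R^k$ definable in any o-minimal structure. Thus removing homogeneity for a smooth network of fixed size is already known. Our contribution is the dependence on width. These theorems cannot be applied after our reduction, because the small networks we construct do not form a trajectory.

**Infinite width.** Chizat and Bach (2020) left directional convergence open for wide two-layer networks. Isobe (2023) proved convergence for a regularized mean-field model of continuous depth, using analyticity and a Łojasiewicz–Simon inequality. Our flows may be nonsmooth, unregularized and unbounded.

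**Techniques.** Our programs are a variant of the tensor programs of Yang (2019). Carathéodory's theorem has been used to bound the width of optimal shallow models (Rosset et al., 2007). Closest to our reduction, Jacot et al. (2022) used it for local minima of regularized deep homogeneous networks. We apply it to the forward and backward passes together, at arbitrary weights.

We also use three ideas from tame geometry:

- the minimal-slope curves of Kurdyka (1998);
- the integrable speed of a moving definable set (Daniilidis and Drusvyatskiy, 2017);
- the finiteness of asymptotic critical values (D'Acunto, 2000).

Our treatment of the ReLU at zero is in the spirit of Bolte and Pauwels (2021).

## 2 Preliminaries and assumptions

**Definability.** We fix an o-minimal structure containing the exponential function. There is one which also contains the error function (Speissegger, 1999), and hence all activations named above. We use definable choice, $C^2$ cell decomposition, the monotonicity theorem, and uniform finiteness, all of which hold in definable families (van den Dries, 1998).

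**The network model.** A *layer* of width $m$ is the space $\mathbb R^m$. A layer of infinite width is a separable space $L^2(\Omega)$ over a $\sigma$-finite measure, and a matrix between layers is then a bounded operator.

A *program* has finitely many layers, and finitely many trainable scalars, vectors and matrices, together denoted $W$. It also has scalar constants $\xi$, which hold the data, the labels and any scale factors. It computes the risk $\mathcal L(W)$ by a finite list of instructions of the following kinds, where $x,y$ denote vectors and $s$ denotes scalars:

1. $y=Ax$, with $A$ a trainable matrix, which may be reused;
2. $s=\langle x,y\rangle$;
3. $s=\psi(s_1,\dots,s_k)$;
4. $y=\phi(x_1,\dots,x_k;s_1,\dots,s_l)$, applied to each coordinate of a layer;
5. $y=\max\{x,0\}$, applied to each coordinate.

The functions $\psi$ and $\phi$ are definable and $C^1$ on Euclidean space. A program fixes the depth, the input shape and the number of examples, but not the widths.

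**Assumption 2.1.** Each vector can be assigned a real *degree* such that:

- all uses of a given matrix have the same input degree and the same output degree;
- the two degrees in each inner product sum to $2$;
- the ReLU preserves degree;
- if the inputs of $\phi$ have degrees $d_i$ and its output has degree $d$, then $\phi(\lambda^{d_1}x_1,\dots,\lambda^{d_k}x_k;s)=\lambda^d\phi(x;s)$ for all $\lambda>0$.

This assumption is mild. Giving hidden vectors degree $0$ and readout vectors degree $2$ leaves $\phi$ unrestricted. That covers fully connected, convolutional and recurrent networks, as well as ResNets and DenseNets with batch normalization, using one vector per example and spatial position.

For a transformer with RMS normalization and a fixed number of heads, give degree $1$ to the residual stream, queries, keys and values. Give degree $0$ to the gains and to the hidden vectors of the MLP blocks.

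**Assumption 2.2.** Assumption 2.1 holds with all degrees equal to $1$.

Equivalently, each $\phi$ is linear in its vector arguments. This allows ReLU and leaky ReLU activations, max-pooling, biases, skip connections, softmax attention, and RMS normalization without gains.

Our theorems allow infinite widths only under Assumption 2.2.

**Gradient flow.** Let $\|W\|$ be the Euclidean (Hilbert–Schmidt) norm, and let $\mathcal H$ be the Hilbert space where it is finite. Let $\|W\|_\sigma$ be the largest norm of a single trainable object, using the spectral norm for matrices.

Induction over the instructions shows that $\mathcal L$ is locally Lipschitz. Under Assumption 2.2, every variable is moreover bounded and Lipschitz on $\|\cdot\|_\sigma$-balls, with constants independent of width.

Fix a *center* $W^\circ$ and a number $B>0$ with $\|W^\circ\|_\sigma\le B$. A *gradient flow* is a curve $W_t=W^\circ+U_t$, $t\ge0$, with $U$ locally absolutely continuous in $\mathcal H$, such that
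$$\dot W_t\in-\partial\mathcal L(W_t)\quad\text{for a.e. }t.$$
Here $\partial\mathcal L(W)$ is the Clarke subdifferential. It consists of all $G\in\mathcal H$ such that
$$\langle G,V\rangle\le\limsup_{W'\to W,\ h\downarrow0}\frac{\mathcal L(W'+hV)-\mathcal L(W')}{h}\quad\text{for all }V\in\mathcal H.$$
Our results apply to every such curve. We do not study existence or uniqueness.

To treat bounded and unbounded flows together, set
$$\rho_t:=\sqrt{B^2+\|U_t\|^2},\qquad \widetilde X_t:=\frac{(B,U_t)}{\rho_t}\in\mathbb R\times\mathcal H.$$

The natural centers are $0$ and $W_0$. For a fully connected ReLU network, $\mu$P corresponds in these coordinates to Gaussian weights of variance $\Theta(1/m)$. With high probability one can then take $W^\circ=W_0$ and $B=O(1)$.

## 3 Directional convergence at every width

**Theorem 3.1.** *Under Assumption 2.2, there is a constant $C$, depending only on the program, such that $\widetilde X_t$ has length at most $C$. This holds for all finite or infinite widths, all $\xi$, $W^\circ$ and $B$, and all gradient flows. Consequently, either $U_t$ converges in norm, or $\|U_t\|\to\infty$ and $U_t/\|U_t\|$ converges in norm.*

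Since the bound is uniform, it passes to any infinite-width limit, whether or not that limit is known to solve a differential equation.

**Corollary 3.2.** *Under Assumption 2.2, the following hold.*

1. *If $0<\|W_t\|<\infty$ for all $t$, then $W_t/\|W_t\|$ has length at most $C$.*
2. *Consider flows with a common $B$, and a curve $U_t$ in some Hilbert space, such that $\langle U^{(k)}_s,U^{(k)}_t\rangle\to\langle U_s,U_t\rangle$ for all $s,t$. Then $U_t$ satisfies the conclusions of Theorem 3.1.*
3. *Let a prediction $\Phi(W)$ be computed by a program satisfying Assumption 2.2, with fixed constants. If $\Phi$ is $L$-positively homogeneous, then the total variation of $\Phi(W_t)/\rho_t^L$ is bounded independently of width. Hence every pointwise limit of these normalized predictions converges as $t\to\infty$.*

The restriction on the activation cannot be dropped. The next network is homogeneous and semialgebraic, and has locally Lipschitz gradients.

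**Proposition 3.3.** *Train $\sum_{j=1}^m v_j\max\{w_jx,0\}^2$ on the single example $x=1$ with label $+1$, using the exponential or logistic loss $\ell$. For some initialization with $\mathcal L(W_0)<\ell(0)$, the curve $W_t/\|W_t\|$ has length at least $\sqrt m-1$. If the sum is replaced by an integral over $[0,1]$, then for some bounded initialization $W_t/\|W_t\|$ has no limit in $L^2$.*

### 3.1 A proof sketch of Theorem 3.1

The proof has three steps, with full details in Appendices A and B.

First we replace subgradients by an explicit computation. Backpropagation sets $\bar{\mathcal L}=1$ and visits the instructions in reverse. The adjoint $\bar x$ of each variable $x$ is the sum of the contributions it receives:

1. $y=Ax$ contributes $A^\top\bar y$ to $\bar x$, and $\bar yx^\top$ to $\bar A$;
2. $s=\langle x,y\rangle$ contributes $\bar sy$ to $\bar x$, and $\bar sx$ to $\bar y$;
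3. $s=\psi(\cdot)$ contributes $\bar s\,\partial_i\psi$ to $\bar s_i$;
4. $y=\phi(\cdot)$ contributes $(\partial_{x_i}\phi)\,\bar y$ to $\bar x_i$, and $\langle\partial_{s_i}\phi,\bar y\rangle$ to $\bar s_i$;
5. $y=\max\{x,0\}$ contributes $\mathbf 1[x>0]\,\bar y+\mu$ to $\bar x$.

In the last rule we allow *any* vector $\mu$ supported on $\{x=0\}$. The adjoints of the trainable objects form an element of $\mathcal H$. Let $D(W)$ be the affine space of all elements obtained this way.

**Lemma 3.4.** *We have $\partial\mathcal L(W)\subset\overline{D(W)}$. Along any absolutely continuous curve, for a.e. $t$,*
$$\tfrac{d}{dt}\mathcal L(W_t)=\langle G,\dot W_t\rangle\quad\text{for all }G\in\overline{D(W_t)}.$$

Second, we compress. The forward and backward passes involve a bounded number of vectors. A bounded number of reweighted neurons can therefore reproduce all their inner products.

Given a weight $c_j>0$ for each neuron $j$, define a diagonal map $\Lambda_c$ on parameters as follows:

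- it fixes scalars;
- it multiplies entry $j$ of a vector of degree $d$ by $c_j^{d-1}$;
- it multiplies entry $(j,k)$ of a matrix by $c_j^{d_{\rm out}-1}c_k^{1-d_{\rm in}}$.

Under Assumption 2.2, $\Lambda_c$ is the identity.

**Lemma 3.5.** *Under Assumption 2.1, there is an $N$ depending only on the program with the following property. For every $W$ and $G\in D(W)$, there are weights $c$ and a linear map $\mathcal J$ to the parameters of width $N$ such that:*

1. *$\mathcal J$ increases neither $\|\cdot\|$ nor $\|\cdot\|_\sigma$, and $\langle\mathcal JG,\mathcal JV\rangle=\langle G,V\rangle$ for all $V\in\mathcal H$;*
2. *$\mathcal L(\Lambda_c\mathcal JW)=\mathcal L(W)$, and $\Lambda_c^{-1}\mathcal JG\in D(\Lambda_c\mathcal JW)$;*
3. *if all widths are at most $m$, then $c_j\le\sqrt m$, and every entry of $\mathcal JW$ having $j$ as an index is at most $\min\{1,c_j\}\|W\|_\sigma$ in absolute value.*

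The map $\mathcal J$ may change arbitrarily from one time to the next. What it preserves is four numbers: the log-radius $\tau$, the risk $f$, and the radial and spherical sizes $a$ and $b$ of the gradient. The third step shows that these are enough.

**Lemma 3.6.** *Let $Z$ be a definable set with definable functions $\tau\ge0$, $f$, $a$, $b\ge0$, and $\pi:Z\to[-1,1]^p$. Put $g:=\sqrt{a^2+b^2}$ and $\beta:=b+e^{-\tau}g$. Suppose that a.e. along every definable curve in $Z$,*
$$|f'-a\tau'|\le\beta\,\|\pi'\|_1.\tag{1}$$
*Let $(\tau_t,f_t)$ be absolutely continuous on a compact interval. Suppose that for a.e. $t$,*
$$\dot\tau_t=-a_t,\qquad\dot f_t=-(a_t^2+b_t^2),\tag{2}$$
*where $(a_t,b_t)$ lies in the closure of $\{(a(z),b(z)):\tau(z)=\tau_t,\ f(z)=f_t\}$.*

*Then $\int b_t\,dt\le C$, where $C$ does not depend on the curve. One $C$ serves for a whole definable family of such data.*

The idea is to build a bounded function $v(\tau,f)$ which decreases at rate $\gtrsim b$ unless the gradient is nearly radial. At nearly radial points, $v$ may increase very quickly. We therefore multiply $dv$ by a definable damping factor $\chi\in[0,1]$. The form $\chi\,dv$ is not exact, but the total mass of its exterior derivative is bounded, by the area formula. Since $f_t$ is monotone, this bounds $\int\chi\,dv$.

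## 4 Path lengths and final risks for general activations

**Theorem 4.1.** *Under Assumption 2.1, there is a constant $C$, depending only on the program, with the following properties.*

1. *Every gradient flow with widths at most $m$ satisfies*
$$\int_0^T\frac{\|\dot W_t\|}{\rho_t}\,dt\le C\ln\Big(2m\max_{t\le T}\frac{\rho_t}{B}\Big).$$
*In particular, a flow which stays within distance $R$ of $W_0$ has length at most $C\ln(2m)\,(\|W_0\|_\sigma+R)$.*
2. *For each $\xi$ there is a set $S$ of at most $C$ numbers such that $\lim_t\mathcal L(W_t)\in S\cup\{-\infty\}$ for every gradient flow of every finite width.*

*Under Assumption 2.2, both parts include infinite widths, and $m$ may be replaced by $1$.*

The integral in the first part bounds the length of $\widetilde X_t$. Thus the large rotation in Proposition 3.3 requires the norm to grow by a factor $e^{\Omega(\sqrt m)}$.

The second part gives a gap. If the risk is bounded below over all widths, there is an $\epsilon>0$, independent of width, such that the risk of any flow which comes within $\epsilon$ of the infimum tends to that infimum.

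### 4.1 A proof sketch of Theorem 4.1

The weights $c_j$ now enter the compressed risk. Changing $\ln c_j$ has the same effect as rescaling the parameters attached to neuron $j$, so the gradient controls this change. By part 3 of Lemma 3.5, the cost is the variation of $\ln(1+c_j)$, whose range has size $O(\log m)$. Kurdyka's argument then bounds the length.

For the second part, the possible final risks at widths up to $m$ lie in a finite set. These sets increase with $m$, and they form a definable family when $m$ is treated as a real number. Uniform finiteness bounds their union. Details are in Appendix C.

### 4.2 Main consequence: exchanging the limits of width and time

Infinite-width limit theorems are typically proved on bounded time intervals. The next result extends them to all time, without any condition on a kernel eigenvalue.

**Proposition 4.2.** *Suppose Assumption 2.2 holds, $\mathcal L\ge0$, and $\xi$ is fixed. Let $W^{(k)}$ be gradient flows of arbitrary widths with $\|W_0^{(k)}\|_\sigma\le B$, such that*
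$$R:=\sup_t\limsup_k\|W^{(k)}_t-W^{(k)}_0\|<\infty,\qquad\lim_{t\to\infty}\limsup_k\mathcal L(W_t^{(k)})=0.$$
*Then for all large $k$, the flow $W^{(k)}_t$ converges to a point of zero risk.*

*Moreover, let $\Phi$ be a prediction computed by a program satisfying Assumption 2.2, with fixed constants. If $\Phi(W^{(k)}_t)$ converges as $k\to\infty$ for each $t$, then it converges uniformly over $t\ge0$.*

## 5 Concluding remarks and open problems

Width has no effect on the worst-case rotation of ReLU networks beyond a constant, and at most a logarithmic effect on relative path length for general activations.

Our constants are not explicit. They must grow with the number of examples, as path length lower bounds for least squares show (Gupta et al., 2021). Whether they grow polynomially in the sample size and depth is open.

Other questions are whether Theorem 3.1 holds for smooth rectifiers such as GELU, and whether it has an analogue for stochastic gradient descent. Our results also do not identify the limiting direction.

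## A Results on o-minimal structures

All objects in this appendix may depend definably on parameters. Definable choice and cell decomposition are applied to the whole family, with the parameters as the first coordinates.

The letter $C$ denotes constants depending only on the family. In particular, the number of cells is at most $C$. A definable function of one variable with values in $[-M,M]$ has at most $C$ monotone pieces, and hence variation at most $CM$.

### A.1 Two integral bounds

The first bound is Kurdyka's argument, stated for families.

**Lemma A.1.** *Let $f$, $h\ge0$ and $\eta:Z\to[-M,M]^q$ be definable on $Z$. Suppose $|f'|\le h\|\eta'\|_1$ a.e. along every definable curve. Set*
$$\varphi(s):=\sup\{1/h(z):f(z)=s\}\in[0,\infty],$$
*with $\sup\emptyset=0$. Then $\int\varphi\le CM$.*

*Proof.* Fix $K>0$, and regard it as one more parameter. For $s\in f(Z)$, choose $z(s)$ definably with $f(z(s))=s$ and $1/h(z(s))\ge\frac12\min\{K,\varphi(s)\}$. Along this curve $f'=1$, so $\min\{K,\varphi\}\le2\|\eta'\|_1$ a.e. Integrate, and let $K\to\infty$. ∎

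By a change of variables, $\int\varphi(f_t)|\dot f_t|\,dt\le CM$ for every monotone absolutely continuous $f_t$.

**Lemma A.2.** *Let $Q$ be an open definable subset of the $(\tau,f)$-plane. Let $v:Q\to[-M,M]$ be definable and $C^2$. Let $\chi:Q\to[0,1]$ be definable and $C^1$, with compact support in $Q$. If $(\tau_t,f_t)$ is an absolutely continuous plane curve with $f_t$ monotone, then*
$$\Big|\int\chi\,\dot v\,dt\Big|\le CM,$$
*where the integrand is zero outside $Q$.*

*Proof.* Subscripts denote partial derivatives. Set
$$V(\tau,f):=\int_{-\infty}^\tau(\chi v_\tau)(r,f)\,dr,\qquad \Delta:=\chi_fv_\tau-\chi_\tau v_f,$$
extending both $\chi v_\tau$ and $\Delta$ by zero. Then $V$ is $C^1$ on the plane. Also $|V|\le CM$, since $v$ has variation at most $CM$ on each line.

Integration by parts gives $V_f=\chi v_f+\int_{-\infty}^\tau\Delta\,dr$. Therefore
$$\chi\dot v=\dot V-\dot f_t\int_{-\infty}^{\tau_t}\Delta(r,f_t)\,dr.$$
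As $f_t$ is monotone, it follows that $|\int\chi\dot v\,dt|\le2\sup|V|+\iint|\Delta|$.

Up to sign, $\Delta$ is the Jacobian of $(\chi,v):Q\to[0,1]\times[-M,M]$. Points with $\Delta\ne0$ are isolated in their fibers, so each fiber contains at most $C$ of them. The area formula gives $\iint|\Delta|\le CM$. ∎

### A.2 Proof of Lemma 3.6

**Step 1: a bounded coordinate on the plane.** Let $P$ be the image of $Z$ under $(\tau,f)$. Let $\beta_*(\tau,f)$ be the infimum of $\beta$ over the fiber. For fixed $\tau$, (1) and Lemma A.1 show that $\beta_*>0$ for a.e. $f$ with $(\tau,f)\in P$. Hence $\{\beta_*=0\}$ has empty interior.

Over $\{\beta_*>0\}$, choose a definable section $\zeta$ with $\beta(\zeta)\le2\beta_*$. Decompose $P$ into $C^2$ cells such that, on each open cell:

- $\beta_*$ is positive and continuous;
- $\pi\circ\zeta$ is $C^2$;
- each $\partial_f(\pi_k\circ\zeta)$ has a constant sign $\epsilon_k\in\{-1,0,1\}$.

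On an open cell define
$$v:=2\sum_k\epsilon_k\,\pi_k\circ\zeta,\qquad\text{so that }|v|\le2p.$$
Apply (1) to the curve $f\mapsto\zeta(\tau,f)$. It gives $v_f=2\|\partial_f(\pi\circ\zeta)\|_1\ge1/\beta_*$ a.e., and hence everywhere on the cell by continuity. Put
$$\kappa:=1/v_f\in(0,\beta_*],\qquad\alpha:=-v_\tau/v_f.$$
Along any curve in the cell,
$$\kappa v'=f'-\alpha\tau'.\tag{3}$$

On a cell which is a graph $f=\gamma(\tau)$, put $v:=0$, $\kappa:=0$ and $\alpha:=\gamma'(\tau)$. Then (3) still holds for curves in the cell. All other cells lie over finitely many values of $\tau$, which we call *exceptional*.

**Step 2: $a$ is close to $\alpha$.** For non-exceptional $\tau\in\tau(Z)$, let $q(\tau)\in[0,\infty]$ be the supremum of $|a-\alpha|/\beta$ over the points of $Z$ above $\tau$, with $0/0:=0$. Choose definably a point $z(\tau)$ above $\tau$ where this ratio is at least $\frac12\min\{q,1\}$.

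This curve lies piecewise over single cells, and $\tau'=1$ along it. By (1), (3) and $\kappa\le\beta$,
$$|a-\alpha|\le|a-f'|+|f'-\alpha|\le\beta\,(\|\pi'\|_1+|v'|)$$
outside a finite set. Let $\eta(\tau):=(2\pi,2v,e^{-\tau})$, evaluated at $z(\tau)$. This definable map is bounded, and
$$\min\{q,1\}+e^{-\tau}\le\|\eta'\|_1.$$

Define
$$w(\tau):=\min\{\|\eta'(\tau)\|_1,\ 1/16\}.$$
Enlarge the finite exceptional set so that, on each remaining interval, the preceding inequality holds, $\eta$ and $w$ are $C^1$, and either $w<1/16$ throughout or $w=1/16$ throughout. At exceptional values set $w:=1/16$ and $\eta:=0$. Cut the cells along the exceptional lines.

Wherever $w<1/16$, we have $q\le w$ and $e^{-\tau}\le w$. Thus
$$|a-\alpha|\le w(b+wg)\le2wg,\qquad\kappa\le b+wg.\tag{4}$$
For fixed $(\tau,f)$ these are closed conditions on $(a,b)$. They therefore also hold for $(a_t,b_t)$.

**Step 3: the error term is integrable.** Along a definable curve in $Z$, we have $w|\tau'|\le\|(\eta\circ\tau)'\|_1$ a.e. Since $\beta\le2g$ and $2w\le1$, inequality (1) gives
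$$|f'|\le g\,(|\tau'|+2\|\pi'\|_1)\le\frac gw\big(\|(\eta\circ\tau)'\|_1+\|\pi'\|_1\big).$$
Apply Lemma A.1 with $h=g/w$. Along the given curve, $wg=(w/g)|\dot f|\le\varphi(f)|\dot f|$ whenever $g>0$. Hence
$$\int wg\,dt\le C.\tag{5}$$

**Step 4: a pointwise bound on $b$.** At times when $w=1/16$, we have $b\le g=16wg$. At the other times, (2) and (4) give
$$\dot f-\alpha\dot\tau=-b^2+a(\alpha-a)\le-b^2+wg\,(b+wg)\le-\tfrac12b^2+\tfrac32w^2g^2.\tag{6}$$
At a.e. time spent in a graph cell, the left side is zero, and so $b\le2wg$.

It remains to treat an open cell $Q$ on which $w<1/16$. Define
$$d:=\sqrt{\kappa^2+w^2\alpha^2},\qquad\chi:=\kappa/d\in(0,1].$$
These are definable and $C^1$ on $Q$. By (3) and (6),
$$\chi\dot v\le\frac{-\frac12b^2+\frac32w^2g^2}{d}.$$
Note that $g>0$ here, by (4) and $\kappa>0$. There are two cases.

- Suppose $b\ge3wg$. The numerator is at most $-b^2/3$. By (4), $|\alpha|\le2g$, and so $d\le b+3wg\le2b$. Hence $\chi\dot v\le-b/6$.
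- Suppose $b<3wg$. Then $|\alpha|\ge|a|-2wg\ge g-5wg\ge g/2$, and so $d\ge wg/2$. Hence $\chi\dot v\le3wg$.

In both cases,
$$b\le21\,wg-6\,\chi\dot v.\tag{7}$$

**Step 5: integration.** There is a definable $C^2$ diffeomorphism $\Theta:Q\to\mathbb R^2$. The cutoffs
$$\psi_\epsilon:=\max\{0,\,1-\epsilon\|\Theta\|^2\}^2$$
form a definable family of $C^1$ functions with compact support in $Q$. They increase to $1$ as $\epsilon\downarrow0$.

Multiply (7) by $\psi_\epsilon$ and integrate. By (5), and by Lemma A.2 applied to $\psi_\epsilon\chi$, we get $\int\psi_\epsilon b\,dt\le C$ uniformly in $\epsilon$. Let $\epsilon\downarrow0$ and sum over the open cells. The remaining times are covered by Step 4 and (5). ∎

## B Omitted proofs from Section 3

**Proof of Lemma 3.4.** For $V\in\mathcal H$, let $dx[V]$ be the formal derivative of the variable $x$ in direction $V$, using $\mathbf 1[x>0]$ as the derivative of the ReLU. Let $T$ be the space of all $V$ such that $dx[V]$ vanishes on $\{x=0\}$ for every ReLU input $x$.

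Backpropagation is the transpose of formal differentiation. So the element $G\in D(W)$ produced by the vectors $\mu$ satisfies
$$\langle G,V\rangle=d\mathcal L[V]+\sum_{\text{ReLUs}}\langle\mu,dx[V]\rangle.$$
The direction space of $D(W)$ therefore has orthogonal complement $T$, and
$$\overline{D(W)}=\{G:\langle G,V\rangle=d\mathcal L[V]\text{ for all }V\in T\}.\tag{8}$$

Fix $V\in T$. We claim that for each variable $x$,
$$\frac{x(W'+hV)-x(W')}{h}\to dx[V]\quad\text{in norm, as }W'\to W\text{ and }h\downarrow0.$$
We use induction over the instructions. The first four kinds are $C^1$ maps, because $\phi$ is linear in its vector arguments when widths are infinite.

For a ReLU, the Lipschitz property lets us replace $x(W'+hV)$ by $x(W')+h\,dx[V]$. The resulting quotient is dominated by $|dx[V]|$, so it vanishes on $\{x=0\}$. Elsewhere it converges pointwise, along any subsequence on which $x(W')\to x$ a.e. Dominated convergence proves the claim.

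Applying the claim to $\pm V$ shows that every Clarke subgradient satisfies (8).

Along an absolutely continuous curve, each variable is an absolutely continuous curve in a Hilbert space, and so is differentiable a.e. Take a time when $W_t$ and all variables are differentiable. By dominated convergence, the right and left derivatives of $\max\{x,0\}$ are
$$\mathbf 1[x>0]\dot x+\mathbf 1[x=0]\max\{\dot x,0\}\qquad\text{and}\qquad\mathbf 1[x>0]\dot x+\mathbf 1[x=0]\min\{\dot x,0\}.$$
They agree, so $\dot x=0$ on $\{x=0\}$. By induction, $\dot x=dx[\dot W_t]$ for every variable, and $\dot W_t\in T$. Now use (8). ∎

**Proof of Lemma 3.5.** We use the following form of Carathéodory's theorem (Richter, 1957; see also Bayer and Teichmann, 2006). If $F:\Omega\to\mathbb R^N$ is integrable and $\Omega_0\subset\Omega$ has full measure, then $\int F$ is a nonnegative combination of at most $N$ values $F(\omega)$ with $\omega\in\Omega_0$.

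*Sampling neurons.* In each layer, list every vector occurring in the computation of $\mathcal L(W)$ and $G$. This includes the variables, their adjoints, the individual contributions, the vectors $\mu$, and the vectors $\partial_{s_i}\phi$. Add one nonzero vector, taken to be the all-ones vector at finite width. The list has length at most some $K$ depending only on the program. Set $N:=K^2$.

Let $\Omega_0$ be a set of full measure on which all coordinatewise relations in the computation hold. Apply the theorem to the pairwise products of the listed vectors. We obtain neurons $\omega_j\in\Omega_0$ and weights $c_j$ such that
$$\langle x,y\rangle=\sum_jc_j^2\,x(\omega_j)\,y(\omega_j)\quad\text{for all listed }x,y.\tag{9}$$
By discarding zero weights and splitting others, we may assume there are exactly $N$ positive weights.

By (9), the assignment $x\mapsto(c_jx(\omega_j))_j$ extends to an isometry $J$ from the span $E$ of the list into $\mathbb R^N$. Extend $J$ by zero on $E^\perp$. Let $\mathcal J$ fix scalars, send vectors $x$ to $Jx$, and send matrices $A$ to $J_{\rm out}AJ_{\rm in}^\top$.

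*Part 1.* The map $\mathcal J$ increases neither norm. On $\mathcal H$, the map $\mathcal J^\top\mathcal J$ is the orthogonal projection onto parameters whose vectors lie in $E$ and whose matrices lie in $E_{\rm out}\otimes E_{\rm in}$. The backpropagation rules show that $G$ has this form. Hence $\mathcal J^\top\mathcal JG=G$.

*Part 2.* If $x$ has degree $d$, give degree $2-d$ to its adjoint and to every term contributed to it. Give $\partial_{s_i}\phi$ the degree of $\phi$. For a listed vector $x$ of degree $d$, set
$$\hat x_j:=c_j^d\,x(\omega_j).$$
Put $\widehat W:=\Lambda_c\mathcal JW$. We check that the hatted vectors, with all scalars unchanged, satisfy the forward and backward rules at $\widehat W$.

- Every inner product, forward or backward, pairs degrees summing to $2$. It is preserved by (9).
- If $y=Ax$, then $(JAJ^\top)Jx=Jy$ and $(JAJ^\top)^\top J\bar y=J(A^\top\bar y)$. Inserting the powers of $c$ gives $\hat A\hat x=\hat y$ and $\hat A^\top\hat{\bar y}=\widehat{A^\top\bar y}$.
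- The rule $y=\phi(\cdot)$ is preserved by Assumption 2.1 with $\lambda=c_j$. Differentiating that identity shows that $\partial_{x_i}\phi$ scales by $c_j^{d-d_i}$. So $(\partial_{x_i}\phi)\bar y$ scales by $c_j^{2-d_i}$, as required.
- Positive scaling preserves signs. Hence both ReLU rules and the support condition on $\mu$ are preserved.
- The contribution $\bar sy$ to $\bar x$ has the correct degree, since the degrees of $x$ and $y$ sum to $2$.

Thus $\mathcal L(\widehat W)=\mathcal L(W)$, and backpropagation at $\widehat W$ produces some $\widehat G\in D(\widehat W)$. Its matrix blocks are $\sum\hat{\bar y}\hat x^\top$, and its vector blocks are $\hat{\bar x}$. Comparing powers of $c$ gives $\widehat G=\Lambda_c^{-1}\mathcal JG$.

*Part 3.* Applying (9) to the all-ones vector gives $\sum_jc_j^2\le m$ in each layer. For $x\in E$ we have $|(Jx)_j|=c_j|x(\omega_j)|\le c_j\|x\|$. Hence $\|J^\top e_j\|\le\min\{1,c_j\}$. The vector and matrix entries of $\mathcal JW$ are $\langle J^\top e_j,x\rangle$ and $\langle J^\top e_j,AJ^\top e_k\rangle$, so the bound follows. ∎

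**Proof of Theorem 3.1.** Let $Z$ consist of all tuples $(O,U,u,G)$ such that $O$ and $U$ are parameters of width $N$, $u\in\mathbb R$, and
$$\|O\|_\sigma\le B,\qquad G\in D(O+U).$$
Here $O$ stands for the compressed center, and $u$ stores the norm lost in compression. Put $X:=(B,u,U)$ and $\rho:=\|X\|$, and define
$$\tau:=\ln\frac\rho B,\qquad f:=\mathcal L(O+U),\qquad\pi:=\Big(\frac X\rho,\frac OB\Big),$$
$$a:=\langle G,U\rangle,\qquad g:=\rho\|G\|,\qquad b:=\sqrt{g^2-a^2}.$$
These data form a definable family with parameters $(\xi,B)$.

We verify (1). A definable curve is piecewise $C^1$, so Lemma 3.4 gives $f'=\langle G,U'\rangle+\langle G,O'\rangle$ a.e. Since $X'=\tau'X+\rho\,(X/\rho)'$,
$$f'-a\tau'=\rho\,\big\langle(0,0,G),(X/\rho)'\big\rangle+\langle G,O'\rangle.$$
The vector $(X/\rho)'$ is orthogonal to $X$, so the first term is at most $b\|(X/\rho)'\|$ in absolute value. The second is at most $e^{-\tau}g\|(O/B)'\|$. This proves (1).

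Now take a gradient flow of any width, and let $G_t:=-\dot W_t$. Set
$$\tau_t:=\ln\frac{\rho_t}B,\quad f_t:=\mathcal L(W_t),\quad a_t:=\langle G_t,U_t\rangle,\quad g_t:=\rho_t\|G_t\|,\quad b_t:=\sqrt{g_t^2-a_t^2}.$$
By Lemma 3.4, for a.e. $t$ we have $G_t\in\overline{D(W_t)}$ and
$$\dot\tau_t=-\frac{a_t}{\rho_t^2},\qquad\dot f_t=-\frac{g_t^2}{\rho_t^2},\qquad\Big\|\frac{d\widetilde X_t}{dt}\Big\|=\frac{b_t}{\rho_t^2}.$$

For any $G\in D(W_t)$, Lemma 3.5 provides the point
$$\Big(\mathcal JW^\circ,\ \mathcal JU_t,\ \sqrt{\|U_t\|^2-\|\mathcal JU_t\|^2},\ \mathcal JG\Big)\in Z.$$
It lies over $(\tau_t,f_t)$, and it has $a=\langle G,U_t\rangle$ and $g=\rho_t\|G\|$. Letting $G\to G_t$ verifies the closure condition of Lemma 3.6.

After the time change $ds=dt/\rho_t^2$, that lemma bounds the length of $\widetilde X_t$ by $C$ on every compact interval. Hence $\widetilde X_t$ converges to some unit vector $(\theta,\bar U)$. If $\theta>0$, then $U_t\to B\bar U/\theta$. If $\theta=0$, then $\|U_t\|\to\infty$ and $U_t/\|U_t\|\to\bar U$. ∎

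**Proof of Corollary 3.2.** Length is a supremum of finite sums of distances. A bound on length therefore survives pointwise convergence of those distances.

For part 1, take $W^\circ=0$ and let $B\downarrow0$. For part 2, note that $\|\widetilde X_s-\widetilde X_t\|$ is a continuous function of the Gram matrix of $U_s$ and $U_t$.

For part 3, write $\Phi(W_t)/\rho_t^L=\Phi(W_t/\rho_t)$. The point $W_t/\rho_t$ is the image of $\widetilde X_t$ under the linear map $(\theta,V)\mapsto\theta W^\circ/B+V$, which has norm at most $\sqrt2$ into $\|\cdot\|_\sigma$. On the ball of that radius, $\Phi$ is Lipschitz with a constant independent of width. ∎

**Proof of Proposition 3.3.** Write $\Phi$ for the prediction. While $w_j>0$, the flow is
$$\dot v_j=-\ell'(\Phi)\,w_j^2,\qquad\dot w_j=-2\ell'(\Phi)\,v_jw_j.$$
For any numbers $r_j\ge0$, it has the solution
$$w_j=\sqrt2\,v_j,\qquad v_j=\frac1{r_j+s},\qquad\dot s=2\ell'(\Phi),\qquad s(0)=1.$$
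Here $\Phi>0$, so $\mathcal L(W_0)<\ell(0)$. In both examples below $\Phi\ge s^{-2}-1$, so $s$ remains positive and decreases to $0$.

At finite width, take $r_1=0$, and $r_j=\delta^{2(m-j)+1}$ for $j\ge2$. Consider the time when $s=\delta^{2(m-k)}$. As $\delta\downarrow0$, the vector $sv$ at that time tends to the indicator of $\{1,\dots,k\}$. The indicators for $k$ and $k-1$ make an angle $\arcsin k^{-1/2}>k^{-1/2}$. For small $\delta$, the length is therefore at least
$$\sum_{k=2}^mk^{-1/2}\ge\sqrt m-1.$$

At infinite width, take $r(\omega)=\omega$ on $[0,1]$. Then $\|v\|^2=1/s-1/(1+s)\to\infty$, while $v(\omega)\le1/\omega$. The unit vectors $W_t/\|W_t\|$ tend to zero almost everywhere, so they have no limit in $L^2$. ∎

## C Omitted proofs from Section 4

**Proof of Theorem 4.1.** Let $Z=Z(\xi,B,m)$ consist of the tuples $(O,U,u,G,c)$ of width $N$ satisfying the following conditions, where $W:=O+U$ and $\rho:=\|(B,u,U)\|$:

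- $\|O\|_\sigma\le B$, and $0<c_j\le\sqrt m$ for all $j$;
- $\Lambda_c^{-1}G\in D(\Lambda_cW)$;
- each entry of $W$ having $j$ as an index is at most $2\rho\min\{1,c_j\}$ in absolute value.

Put $f:=\mathcal L(\Lambda_cW)$, and define $\tau,g,\pi$ as in the proof of Theorem 3.1. This is a definable family with real parameters $(\xi,B,m)$.

A gradient flow has $\|W_t\|_\sigma\le2\rho_t$. If its widths are at most $m$, then Lemmas 3.4 and 3.5 show that $(\tau_t,f_t,g_t)$ is attained by a point of $Z$ for a.e. $t$.

Along a definable curve in $Z$, Lemma 3.4 gives
$$f'=\langle G,W'\rangle+\langle G,\Lambda_c^{-1}\Lambda_c'W\rangle.$$
As before, the first term is at most $g(|\tau'|+2\|\pi'\|_1)$ in absolute value. Each entry of $\Lambda_c^{-1}\Lambda_c'W$ is bounded by
$$C\rho\sum_j\min\{1,c_j\}\frac{|c_j'|}{c_j}\le2C\rho\sum_j\big|(\ln(1+c_j))'\big|.$$
Therefore
$$|f'|\le Cg\,\|\eta'\|_1,\qquad\text{where }\eta:=\big(\tau,\pi,(\ln(1+c_j))_j\big).\tag{10}$$

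*Part 1.* Let $\tau_{\max}:=\max_{t\le T}\tau_t$. On $\{\tau\le\tau_{\max}\}$, the coordinates of $\eta$ are bounded by $1+\tau_{\max}+\ln(1+\sqrt m)$. Apply Lemma A.1 on this set. It shows that $\varphi(s):=\sup\{1/g:f=s,\ \tau\le\tau_{\max}\}$ has integral at most $C(\tau_{\max}+\ln 2m)$.

Whenever $\dot W_t\ne0$,
$$\frac{\|\dot W_t\|}{\rho_t}=\frac{|\dot f_t|}{g_t}\le\varphi(f_t)\,|\dot f_t|.\tag{11}$$
Integrating gives the first bound. For the second, take $W^\circ=W_0$ and $B=\|W_0\|_\sigma+R$, so that $\rho_t\le\sqrt2B$.

*Part 2.* Fix $\xi$. Let $S(B,m)$ be the set of real $s$ such that some sequence in $Z$ has $f\to s$ and $g\to0$. We first show that this set is finite.

Let $\varphi(s,r)$ be the supremum of $1/g$ over points with $f=s$ and $\tau=r$. By (10) and Lemma A.1, $\int\varphi(s,r)\,ds$ is bounded uniformly in $r$. For each $s$, the limit of $\varphi(s,r)$ as $r\to\infty$ exists in $[0,\infty]$, by definability. Fatou's lemma shows that it is finite for a.e. $s$.

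By Part 1, $\sup_{r\le k}\varphi(s,r)$ is also finite for a.e. $s$, for each integer $k$. Hence $\sup_r\varphi(s,r)$ is finite a.e. Being definable, it is finite and continuous outside a finite set. That set contains $S(B,m)$.

Uniform finiteness now gives $|S(B,m)|\le C$ for all $\xi,B,m$. Increasing $B$ or $m$ enlarges $Z$ and changes $g$ by a bounded factor. So the sets $S(B,m)$ increase in both arguments, and their union $S$ has at most $C$ elements.

Finally, suppose the risk of a flow has a finite limit, so that $\int\|G_t\|^2dt<\infty$. Suppose for contradiction that $g_t\ge\delta>0$ for a.e. large $t$. Then $|\dot\tau_t|\le\|G_t\|/\rho_t\le\|G_t\|^2/\delta$ is integrable, so $\rho_t$ is bounded. But then $\|G_t\|=g_t/\rho_t$ is bounded away from zero, which is impossible. Thus $g_t\to0$ along some sequence of times tending to infinity at which $(f_t,g_t)$ is attained in $Z$. The limiting risk therefore lies in $S$.

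*Under Assumption 2.2.* Use instead the set $Z$ from the proof of Theorem 3.1. It does not involve $c$ or $m$, and (10) holds with $\eta=(\tau,\pi)$. At infinite width, $g_t$ is a limit of values of $g$ on the fiber over $(\tau_t,f_t)$, which suffices for both parts. ∎

**Proof of Proposition 4.2.** Center each flow at its initialization. We use (11) in the region $\|U\|\le R+2$. Under Assumption 2.2, the integrable function $\varphi$ is the same for all widths. So after the risk falls below $\epsilon$, a flow travels at most
$$\Psi(\epsilon):=(B+R+2)\int_0^\epsilon\varphi$$
while it remains in this region. Moreover $\Psi(\epsilon)\to0$ as $\epsilon\downarrow0$.

Take $\epsilon$ small enough that $\Psi(\epsilon)<1$ and $S\cap(0,\epsilon)=\emptyset$. Choose $T$ such that, for all large $k$,
$$\mathcal L(W^{(k)}_T)<\epsilon\qquad\text{and}\qquad\|U^{(k)}_T\|\le R+1.$$
These flows cannot leave the region after time $T$, so their remaining length is at most $\Psi(\epsilon)$. They therefore converge, and their limiting risk lies in $S\cap[0,\epsilon)\subset\{0\}$.

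On $[0,T]$ we have $\|W^{(k)}_t-W^{(k)}_s\|^2\le|t-s|\,\mathcal L(W^{(k)}_0)$, and the initial risks are uniformly bounded. Hence the predictions are equicontinuous on $[0,T]$, and they converge uniformly there.

After time $T$, each prediction changes by at most $K\Psi(\epsilon)$. Here $K$ is the Lipschitz constant of $\Phi$ on the $\|\cdot\|_\sigma$-ball of radius $B+R+2$, which does not depend on width. Letting $\epsilon\downarrow0$ gives uniform convergence on $[0,\infty)$. ∎
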